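# Density Level Set Clustering from Noisy and Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart (2011) gave a consistency theorem for the first split level of a density and the two clusters above it. It requires i.i.d. samples and level sets that are thick of a known order. We prove almost sure consistency when the distribution is only seen through an arbitrary continuous, identifiable observation model, such as Gaussian noise of unknown covariance. The data may be dependent and partly corrupted. The distribution may have a singular part, split into any finite number of clusters, and have thickness of unknown order. For Gaussian noise in dimension at least two, we show that the minimax rate for the split level is exactly $((\log\log n)^2/\log n)^{\gamma\kappa}$, where $\gamma$ and $\kappa$ are the thickness and separation exponents. Three impossibility results account for side conditions of our theorem. One of them shows that the 2011 assertion on the clusters needs an additional hypothesis, whichever algorithm is used.

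**Keywords:** Clustering, Density Level Sets, Deconvolution, Minimax Rates

## 1. Introduction

Following Hartigan (1975), the clusters of a distribution $P$ with density $h$ are the connected components of a level set $\{h\ge\rho\}$. One may fix the level, as Rinaldo and Wasserman (2010) do, or estimate the tree formed by all levels, see Chaudhuri et al. (2014) and Wang et al. (2019). Steinwart (2011) proposed to estimate the lowest level $\rho^*$ at which the level sets become disconnected, together with the clusters that appear there. His main result, Theorem 26, asserts consistency in probability for possibly discontinuous densities with two clusters and thick level sets. Steinwart (2015) added rates and a data-driven histogram width. Steinwart et al. (2023) added kernel estimators, distributions without a split, and a recursion through binary splits.

The last three papers need an independent sample from $P$ itself. This is a real restriction, since measurement noise moves the split level and can remove the split altogether. Less is known for imperfect data. Balakrishnan et al. (2013) allow clutter, or bounded additive noise that is small compared with the separation of the clusters. Chichignoud and Loustau (2013) use deconvolution, but for a $k$-means criterion. Rolle and Scoccola (2020) construct hierarchies that are stable under Prokhorov perturbations and consistent for continuous densities. Stability does not settle our problem, because $\rho^*$ is a discontinuous function of $P$: a cut of arbitrarily small mass can lower it to zero.

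Our main result, Theorem 8, shows that identifiability and continuity of the observation model suffice. It covers additive noise with any known distribution, Gaussian noise with unknown covariance, and random projections. The observations may mix arbitrarily slowly at a given rate, and a given vanishing fraction of them may be replaced by an adversary.

The theorem goes beyond the earlier ones for direct i.i.d. data as well. Convergence is almost sure and includes the Hausdorff distance. The space need not be finite dimensional, and the order of thickness need not be known. Singular distributions and splits into more than two clusters are allowed, which addresses two questions in Section 4 of Steinwart (2011). Finally, the condition on the boundary of the clusters in the consistency theorem of Steinwart (2015) is removed for the class studied there.

Theorem 9 determines the price of Gaussian noise up to constants. To our knowledge it is the first minimax rate for a split level under measurement error. Theorem 10 shows that our conditions on the dependence, on multiple splits, and on convergence in measure cannot simply be dropped.

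Section 2 sets up the notions we need. Section 3 contains the algorithm and the theorems, and Section 4 lists what remains open. The proofs are in the appendices.

## 2. Preliminaries: Level sets, clusters, and observations

Throughout, $(X,\operatorname{dist})$ is a compact metric space and $\mu$ is a known finite Borel measure with $\operatorname{supp}\mu=X$. We write $B(x,r)$ for closed balls and $A^{+r}:=\{x:\operatorname{dist}(x,A)\le r\}$. Cubes in $\mathbb R^d$ carry the supremum norm and Lebesgue measure. The set $\mathcal P(X)$ of Borel probability measures is compact under
$$\|Q-P\|:=\sup\Big\{\Big|\int f\,d(Q-P)\Big| : f:X\to[0,1]\text{ is 1-Lipschitz}\Big\},$$
which metrizes weak convergence.

### 2.1. Level sets of arbitrary distributions

Let $P=h\mu+P_s$ be the Lebesgue decomposition of $P\in\mathcal P(X)$. For $\rho\in\mathbb R$ we set
$$M_\rho:=\operatorname{supp}(\mathbf 1_{\{h\ge\rho\}}\mu)\cup\operatorname{supp}P_s .$$
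For $P_s=0$ these are the level sets of Steinwart (2011). As in Rinaldo and Wasserman (2010), the singular part is treated as having infinite density. The sets $M_\rho$ are closed, decrease in $\rho$, and equal $X$ for $\rho\le0$. The definition gives
$$P\le\rho\mu\quad\text{on }X\setminus M_\rho. \tag{1}$$
Conversely, if $x\in M_\rho$ and $\rho'<\rho$, then $P\le\rho'\mu$ holds on no neighborhood of $x$. We call $P$ *regular* at level $\rho$ if $\mu(M_\rho\setminus\{h\ge\rho\})=0$.

### 2.2. Connectivity and clusters

Two points of $A\subset X$ lie in the same *$\tau$-component* of $A$ if a finite chain in $A$ with steps of length at most $\tau$ joins them. Every connected subset of $A$ lies in one $\tau$-component.

**Definition 1** *Let $N\ge2$ and $0\le\rho^*<\rho^{**}<\infty$. We say that $P$ splits into $N$ clusters between $\rho^*$ and $\rho^{**}$ if:*

*i) for $\rho\in[0,\rho^{**}]$, every connected component of $M_\rho$ meets $M_{\rho^{**}}$;*

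*ii) $M_\rho$ is connected for $\rho\in[0,\rho^*)$ and has exactly $N$ components for $\rho\in(\rho^*,\rho^{**}]$.*

We number the latter components $A_1(\rho),\dots,A_N(\rho)$ so that $A_i(\rho^{**})\subset A_i(\rho)$. The *clusters*, their union, and their separation are
$$A_i^*:=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A_i(\rho),\qquad A^*:=\bigcup_iA_i^*,\qquad \Delta(t):=\min_{i\ne j}\operatorname{dist}\big(A_i(\rho^*+t),A_j(\rho^*+t)\big).$$
By compactness, $\Delta(t)>0$ for $t\in(0,\rho^{**}-\rho^*]$. The clusters themselves may touch. Definition 16 of Steinwart (2011) implies Definition 1 with $N=2$, and it also requires regularity at the levels in $[0,\rho^{**}]$.

### 2.3. Visibility

The level sets are *thick of order* $\gamma\in(0,1]$ up to $\rho^{**}$, with constants $c$ and $r_0$, if for all $\rho\in[0,\rho^{**}]$, $x\in M_\rho$ and $r\in(0,r_0]$ there is a $y$ with
$$\operatorname{dist}(x,y)\le cr^\gamma\quad\text{and}\quad B(y,r)\subset M_\rho .$$
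Up to the constants, this is Definition 19 of Steinwart (2011). We replace it by a condition on mass that says nothing about shape. It uses a local version of the excess mass of Müller and Sawitzki (1991),
$$e_P(x,\delta,\rho):=\sup\Big\{\int f\,d(P-\rho\mu): f:X\to[0,1]\text{ is 1-Lipschitz and vanishes outside }B(x,\delta)\Big\}.$$
This quantity increases in $\delta$, decreases in $\rho$, and satisfies $|e_P-e_Q|\le\|P-Q\|$.

**Definition 2** *A gauge is a nondecreasing function $\varphi:(0,1]\to(0,\infty)$. We call $P$ $\varphi$-visible up to $\rho^{**}\in(0,\infty]$ if, for all sufficiently small $\delta$,*
$$e_P(x,\delta,\rho-\delta)\ge\varphi(\delta)\qquad\text{for all }0\le\rho\le\min\{\rho^{**},1/\delta\}\text{ and }x\in M_\rho .$$
*A distribution that splits is $\varphi$-separated if $\Delta(t)\ge\varphi(t)$ for all sufficiently small $t$.*

The next lemma shows that visibility excludes no distribution outright, and that one gauge covers the usual classes.

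**Lemma 3**

*i) Every $P\in\mathcal P(X)$ is $\varphi$-visible up to $\infty$ for some gauge $\varphi$.*

*ii) Given gauges $\varphi_1,\varphi_2,\dots$, there is a gauge $\varphi$ such that, for each $j$, $\varphi\le\varphi_j$ near zero.*

*iii) There is a gauge $\varphi_0$, depending only on $X$ and $\mu$, such that $P$ is $\varphi_0$-visible up to $\rho^{**}$ in each of the following cases:*

- *$P$ is regular and thick of some order up to $\rho^{**}$;*
- *$P$ has a Hölder continuous density;*
- *$X=[0,1]^d$, $h$ is Hölder continuous, and $P_s(B(x,r))\ge cr^s$ for some $c>0$, $s<d$, all $x\in\operatorname{supp}P_s$ and all small $r$.*

*Moreover, $\Delta(t)\ge ct^{1/\kappa}$ for some $c,\kappa>0$ implies $\varphi_0$-separation.*

### 2.4. Observations

**Definition 4** *An observation model is a family of Borel probability measures $R_{P,\theta}$ on a separable metric space $\mathcal Y$, indexed by $P\in\mathcal P(X)$ and $\theta\in\Theta$. Here $\Theta$ is an increasing union of compact metric spaces $\Theta_j$, the map $(P,\theta)\mapsto R_{P,\theta}$ is weakly continuous on each $\mathcal P(X)\times\Theta_j$, and $R_{P,\theta}=R_{P',\theta'}$ implies $P=P'$.*

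*Given a positive null sequence $(a_n)$, data sets $D_n\in\mathcal Y^n$ are admissible for $P$ if there are a $\theta$ and a strictly stationary process $(Y_i)$ with marginal $R_{P,\theta}$ such that $D_n$ differs from $(Y_1,\dots,Y_n)$ in at most $a_nn$ entries and*
$$\sup_{g:\mathcal Y\to[0,1]\text{ Borel}}\operatorname{Var}\Big(\frac1m\sum_{i=1}^mg(Y_i)\Big)=O(a_m). \tag{2}$$

The algorithm knows neither $\theta$ nor the constant in (2).

**Lemma 5** *Direct observation, $R_P=P$, is an observation model. For $X\subset\mathbb R^d$, so are:*

*i) $R_P=P*\nu$, for any known probability measure $\nu$;*

*ii) $R_{P,\Sigma}=P*\mathcal N(0,\Sigma)$, where $\Sigma$ ranges over all positive semidefinite matrices;*

*iii) the law of $(U,\langle U,x\rangle)$, where $x\sim P$ and $U$ is independent and uniform on the sphere.*

*If the $\alpha$-mixing coefficients are $O(b_m)$ for a null sequence $(b_m)$, then (2) holds with $a_m=(1+b_1+\dots+b_m)/m$. If the maximal correlation between past and future is less than one at some lag, then (2) holds with $a_m=1/\log(m+1)$.*

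The last case includes all $\rho$-mixing processes, with no assumption on their rate.

## 3. The algorithm and its consistency

Let $(L_\rho)$, $\rho\in\varepsilon\mathbb N_0$, be a decreasing family of estimated level sets. We write $\mathcal B(\rho)$ for the set of $\tau$-components of $L_\rho$ that meet $L_{\rho+\varepsilon}$. Scanning the levels while discarding short-lived components is the idea of Steinwart (2011). We add a threshold $k$ and a margin $\eta$ in order to handle multiple splits.

> **Algorithm 3.1**
>
> **Require:** $\varepsilon,\tau>0$, an integer $k\ge2$, a multiple $\eta\ge2\varepsilon$ of $\varepsilon$, and the family $(L_\rho)$.
>
> 1. Find the smallest $\hat\rho\in\varepsilon\mathbb N_0\cap[0,1/\varepsilon]$ with $|\mathcal B(\hat\rho)|\ge k$.
> 2. If there is none, **return** "no split".
> 3. Otherwise **return** $\hat\rho$ and the members $B_1,B_2,\dots$ of $\mathcal B(\hat\rho+\eta)$.

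**Theorem 6** *Let $P$ split into $N\ge k$ clusters between $\rho^*$ and $\rho^{**}$. Assume that, on the grid $\varepsilon\mathbb N_0$,*
$$M_\rho\subset L_\rho\ \text{ for }\rho\le\min\{\rho^{**},1/\varepsilon\},\qquad L_\rho\subset M_{\rho-\varepsilon}^{+\tau}\ \text{ for all }\rho. \tag{3}$$
*Let $t>0$ satisfy $\rho^*+t+\eta+3\varepsilon\le\min\{\rho^{**},1/\varepsilon\}$ and $\Delta(t)>3\tau$. Then $\rho^*\le\hat\rho\le\rho^*+t+2\varepsilon$. If in addition $k=N$ or $\eta\ge t+2\varepsilon$, then exactly $N$ sets are returned, and after renumbering*
$$A_i(\hat\rho+\eta)\subset B_i\subset A_i(\hat\rho+\eta-\varepsilon)^{+\tau}. \tag{4}$$

To obtain (3) from admissible data, we first estimate $P$ weakly with an error bound that is known in advance.

**Lemma 7** *For every observation model and every $(a_n)$ there are estimators $Q_n=Q_n(D_n)\in\mathcal P(X)$ and a null sequence $(r_n)$ with the following property. For all $P$ and all admissible data, almost surely $\|Q_n-P\|\le r_n$ for all large $n$.*

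Given $Q\in\mathcal P(X)$, a gauge $\varphi$ and $\delta\in(0,1]$, we fix a finite $\delta/2$-net $\mathcal Z$ of $X$ and put
$$L_\rho:=\bigcup\big\{B(z,\delta): z\in\mathcal Z,\ e_Q(z,2\delta,\rho-\delta)>\varphi(\delta)/2\big\}. \tag{5}$$
The resulting sets $B_i$ may pick up boundary points of the clusters, and these can have positive measure. We therefore also form smaller sets. Let $(\psi_z)_{z\in\mathcal Z}$ be the Lipschitz partition of unity obtained by dividing the functions $(\delta-\operatorname{dist}(z,\cdot))_+$ by their sum, and define
$$TQ(x):=\sum_{z}\psi_z(x)\frac{\int\psi_z\,dQ}{\int\psi_z\,d\mu},\qquad u(x):=\inf\{\rho\in\delta\mathbb N_0:L_\rho\cap B(x,2\delta)=\emptyset\}.$$
These estimate a local average and a local maximum of the density. The *core* of $B_i$ is
$$C_i:=\{x\in B_i: TQ(x)\ge(\hat\rho+u(x))/2\}.$$
We can now state the main result.

**Theorem 8** *Fix $X$, $\mu$, an observation model, a null sequence $(a_n)$ and a gauge $\varphi$. There are sequences $(\delta_n)$ and $(\eta_n)$, depending on nothing else, for which the following holds. Run Algorithm 3.1 with $\varepsilon=\delta_n$, $\tau=3\delta_n$, $\eta=\eta_n$ and the sets (5) for $Q=Q_n$, $\delta=\delta_n$.*

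*Let $P$ split into $N$ clusters between $\rho^*$ and $\rho^{**}$ and be $\varphi$-visible up to $\rho^{**}$. Let the data be admissible for $P$. Assume either that $k=N$, or that $k=2$ and $P$ is $\varphi$-separated. Then, almost surely and with a suitable numbering:*

*i) $\hat\rho\to\rho^*$, and exactly $N$ sets are returned for all large $n$.*

*ii) The Hausdorff distance between $B_i$ and $A_i^*$ tends to zero, and so do $\mu(A_i^*\setminus B_i)$ and $\mu(C_i\setminus A_i^*)$.*

*iii) If $\mu(\overline{A^*}\setminus A^*)=0$, then $\mu(B_i\vartriangle A_i^*)\to0$.*

*iv) If $P$ is regular at all levels, then $\mu(C_i\vartriangle A_i^*)\to0$.*

*If instead every $M_\rho$ is connected or empty and $P$ is $\varphi$-visible up to $\infty$, then almost surely "no split" is returned for all large $n$.*

Take $\varphi=\varphi_0$ and $k=2$. By Lemma 3, this single algorithm satisfies *i)* and *ii)* for every distribution in Theorem 26 of Steinwart (2011), whatever its order of thickness. No separation is needed there, since $k=N$. On a cube with $\gamma=1$, the condition in *iii)* is automatic: by thickness, no point of $\overline{A^*}$ is a Lebesgue density point of $X\setminus A^*$. Steinwart (2015) assumes regularity at all levels, and for the convergence of the clusters also the condition in *iii)*. Either one of the two suffices for us.

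The generality of Theorem 8 leaves its speed unspecified. For Gaussian noise we can find the best possible speed. For $K\ge1$, let $\mathcal P(\gamma,\kappa,K)$ consist of the absolutely continuous distributions on $[-1,1]^d$ that

- split into two clusters between $\rho^*$ and $\rho^{**}=\rho^*+1/K$,
- are regular and thick of order $\gamma$ up to $\rho^{**}$, with $c=K$ and $r_0=1/K$,
- satisfy $\Delta(t)\ge t^{1/\kappa}/K$ for $t\in(0,1/K]$.

Thus $\kappa$ is the separation exponent of Steinwart (2015).

**Theorem 9** *Let $d\ge2$, $\gamma\in(0,1]$ and $\kappa,\sigma\in(0,\infty)$, and let $K\ge\max\{12^{1/\gamma},2^{\kappa+d+2}\}$. Then, as $n\to\infty$,*
$$\inf_{\tilde\rho}\ \sup_{P\in\mathcal P(\gamma,\kappa,K)}\mathbb E\,|\tilde\rho-\rho^*(P)|\ \asymp\ \Big(\frac{(\log\log n)^2}{\log n}\Big)^{\gamma\kappa},$$
*where the infimum is over all estimators based on $n$ independent observations from $P*\mathcal N(0,\sigma^2I)$. Algorithm 3.1, with suitable sets $L_\rho$ and with $\hat\rho$ truncated at $K^d$, attains this rate.*

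For comparison, a compactly supported distribution on the line can be deconvolved in Wasserstein distance at the rate $\log\log n/\log n$ (Wu and Yang, 2020). We borrow the Hermite moment estimates and the moment matching used there. The second factor $\log\log n$ appears because a polynomial of degree $m$ needs a window of width $(\log m)/m$ to concentrate up to polynomially small errors. The lower bound shows that this loss is unavoidable even for thick level sets.

Our last theorem explains the side conditions of Theorem 8. Let $\mathcal T_d(\gamma)$ be the class of distributions on $[0,1]^d$ that satisfy the hypotheses of Theorem 26 of Steinwart (2011) with order $\gamma$. All observations below are direct, and consistency means convergence in probability.

**Theorem 10**

*i) No estimator $B$ based on i.i.d. data satisfies $\mu(B\vartriangle A^*)\to0$ in probability for all $P\in\mathcal T_2(1/2)$. This remains true if the thickness constants are fixed and each $P$ satisfies at least one of the conditions in iii) and iv) of Theorem 8.*

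*ii) No estimator of $\rho^*$ is consistent for all stationary, reversible, $\beta$-mixing Markov chains with marginal in $\mathcal T_1(1)$.*

*iii) No estimator of $N$ based on i.i.d. data is consistent for all distributions on $[0,1]$ that split into $N\in\{2,3\}$ clusters and are regular and thick of order one.*

By *i)*, the second assertion of Theorem 26 of Steinwart (2011) does not hold as stated. In its proof, inequality (24) is obtained for each fixed level and then used uniformly in the level. Part *i)* also shows why we need two outputs $B_i$ and $C_i$: no single output works in both cases. By *ii)*, mixing at an unknown rate cannot replace (2). By *iii)*, separation cannot be omitted when $N$ is unknown.

## 4. Discussion

Under the assumptions above, the first split can be learned as soon as $P$ can be estimated weakly at some known rate, however slow. Several questions remain.

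- The estimator of Lemma 7 is not designed to be efficient. In a concrete model, any estimator with a known weak rate can take its place.
- The estimator in Theorem 9 uses $\gamma$, $\kappa$, $K$ and $\sigma$. We have not studied adaptation to them.
- Theorem 9 concerns the level. Sharp rates for the clusters under noise require further assumptions and are left open.

## Appendix A. Proofs related to visibility

**Proof of Lemma 3** *i).* Let $\varphi(\delta)$ be the infimum of $e_P(x,\delta,\rho-\delta)$ over $\rho\in[0,1/\delta]$ and $x\in M_\rho$. It is nondecreasing, so we only have to show that it is positive.

Round $\rho$ down to a multiple $\rho'$ of $\delta/2$, and take a point $z$ within $\delta/2$ of $x$ from a fixed finite $\delta/2$-net of $M_{\rho'}$. Then $e_P(x,\delta,\rho-\delta)\ge e_P(z,\delta/2,\rho'-\delta/2)$, and only finitely many pairs $(z,\rho')$ occur. If the right-hand side were zero, rescaling would give $\int f\,dP\le(\rho'-\delta/2)\int f\,d\mu$ for all Lipschitz $f\ge0$ vanishing outside $B(z,\delta/2)$. Then $P\le(\rho'-\delta/2)\mu$ near $z$, contradicting $z\in M_{\rho'}$.

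*ii).* Take $\varphi(\delta):=\min_{j\le1/\delta}\varphi_j(\delta)$.

*iii).* Put $r:=e^{-1/\delta}$ and $\varphi_0(\delta):=\frac{\delta r}{4}\inf_y\mu(B(y,r/2))$. This is a gauge by compactness and $\operatorname{supp}\mu=X$. Suppose that $h\ge\rho-\delta/2$ almost everywhere on a ball $B(y,r)\subset B(x,\delta)$. Then $f:=(r-\operatorname{dist}(y,\cdot))_+$ gives
$$e_P(x,\delta,\rho-\delta)\ge\frac\delta2\int f\,d\mu\ge\varphi_0(\delta).$$
In the first case such a ball exists as soon as $r\le r_0$ and $cr^\gamma+r\le\delta$. In the second case $x\in M_\rho$ implies $h(x)\ge\rho$, and $y=x$ works for small $\delta$. In the third case only $x\in\operatorname{supp}P_s$ remains. For $y=x$ and $\rho\le1/\delta$, the same $f$ gives the lower bound $c(r/2)^{s+1}-r(2r)^d/\delta$, which exceeds $r^{d+1}\ge\varphi_0(\delta)$ for small $\delta$. The last claim follows from $\varphi_0(t)\le\mu(X)e^{-1/t}$. ■

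## Appendix B. Proofs related to the observations

**Proof of Lemma 5** Continuity is clear in each case, with $\Theta_j=\{\|\Sigma\|\le j\}$ in *ii)*. We check identifiability.

In *i)*, the characteristic function of $\nu$ is nonzero near the origin. Hence $P*\nu$ determines that of $P$ near the origin, and everywhere by analyticity.

In *ii)*, suppose that $R_{P,\Sigma}=R_{P',\Sigma'}$ and $v^\top\Sigma v>v^\top\Sigma'v$ for some $v$. Then the projection of $P'$ onto $v$ is that of $P$ convolved with a nondegenerate Gaussian, which contradicts compact support. By symmetry $\Sigma=\Sigma'$, and *i)* applies.

In *iii)*, $R_P$ determines the characteristic function of $P$ on almost every line through the origin, and so everywhere.

The claim on $\alpha$-mixing follows from $|\operatorname{Cov}(g(Y_i),g(Y_{i+l}))|\le4\alpha(l)$. For the last claim we use the doubling argument of Ibragimov (1975). Let the maximal correlation at lag $l$ be $r<1$, and let $s(m)$ be the supremum over $g$ of the standard deviation of $\sum_{i\le m}g(Y_i)$. Shifting the second half of a sum of length $2m$ by $l$ changes the sum by at most $l$. Thus $s(2m)\le qs(m)+l$ with $q:=\sqrt{2+2r}\in(1,2)$. This gives $s(2^j)=O(q^j)$, and binary expansion gives $s(m)=O(m^{\log_2q})$. So the left-hand side of (2) decays polynomially. ■

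**Proof of Lemma 7** Choose continuous $g_l:\mathcal Y\to[0,1]$, $l\ge1$, whose integrals separate probability measures, and put
$$\mathsf d(R,R'):=\sum_l2^{-l}\Big|\int g_l\,d(R-R')\Big|.$$
This metric is weakly continuous and convex in each argument. Write $R:=R_{P,\theta}$, and let $E_{i,m}$ be the empirical measure of $Y_i,\dots,Y_{i+m-1}$. By (2), $\mathbb E\,\mathsf d(E_{1,m},R)\le C\sqrt{a_m}$. Since $\frac1n\sum_{i\le n}E_{i,m}=\frac1m\sum_{i\le m}E_{i,n}$, and $\mathsf d(E_{i,n},E_{1,n})\le m/n$ for $i\le m$, convexity yields
$$\mathsf d(E_{1,n},R)\le\frac mn+S_m,\qquad S_m:=\sup_{n\ge1}\frac1n\sum_{i=1}^n\mathsf d(E_{i,m},R).$$
The maximal ergodic inequality states that a nonnegative stationary sequence $(\xi_i)$ satisfies $\Pr(\sup_n\frac1n\sum_{i\le n}\xi_i>\lambda)\le\mathbb E\xi_1/\lambda$. Choose $m_j$ with $a_{m_j}\le16^{-j}$. Then $\Pr(S_{m_j}>2^{-j})\le C2^{-j}$, so almost surely $S_{m_j}\le2^{-j}$ for all large $j$.

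Fix $j(n)\to\infty$ with $m_{j(n)}/n\to0$. Almost surely, the empirical measure $\hat R_n$ of $D_n$ eventually satisfies
$$\mathsf d(\hat R_n,R)\le s_n:=2^{-j(n)}+m_{j(n)}/n+a_n .$$
The null sequence $(s_n)$ depends only on $(a_n)$. Next, let
$$\omega_J(s):=\sup\{\|P-P'\|: P,P'\in\mathcal P(X),\ \theta,\theta'\in\Theta_J,\ \mathsf d(R_{P,\theta},R_{P',\theta'})\le s\}.$$
Compactness, continuity and identifiability give $\omega_J(s)\to0$ as $s\to0$. Hence $r_n:=\omega_{J(n)}(3s_n)\to0$ for some $J(n)\to\infty$.

Let $(Q_n,\theta_n)$ be the first member of a fixed dense sequence in $\mathcal P(X)\times\Theta_{J(n)}$ with $\mathsf d(R_{Q_n,\theta_n},\hat R_n)<2s_n$, and a fixed pair if there is none. Eventually $\theta\in\Theta_{J(n)}$, so such a member exists. It satisfies $\mathsf d(R_{Q_n,\theta_n},R)\le3s_n$, and thus $\|Q_n-P\|\le r_n$. ■

## Appendix C. Proofs related to the algorithm and its consistency

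**Proof of Theorem 6** Let $\rho\le\min\{\rho^{**},1/\varepsilon\}$ be a grid level and $B\in\mathcal B(\rho)$. Pick $x\in B\cap L_{\rho+\varepsilon}$. By (3) there is a $y\in M_\rho\subset L_\rho$ within $\tau$ of $x$. Thus $y\in B$, and therefore
$$\text{every }B\in\mathcal B(\rho)\text{ contains a connected component of }M_\rho. \tag{6}$$
For $\rho<\rho^*$ this gives $|\mathcal B(\rho)|\le1$, so $\hat\rho\ge\rho^*$.

Now let $\rho\le\min\{\rho^{**},1/\varepsilon\}-\varepsilon$. By (6) and Definition 1, every $B\in\mathcal B(\rho)$ contains some $A_i(\rho^{**})$. Conversely, each $A_i(\rho^{**})$ is a connected subset of $L_{\rho+\varepsilon}$ and so lies in a member of $\mathcal B(\rho)$. Hence the members of $\mathcal B(\rho)$ correspond to the blocks of a partition $\pi(\rho)$ of $\{1,\dots,N\}$. This partition becomes finer as $\rho$ increases.

If $\rho\ge\rho^*+t+\varepsilon$, then $L_\rho\subset\bigcup_iA_i(\rho^*+t)^{+\tau}$. These $N$ sets are more than $\tau$ apart, so $\pi(\rho)$ consists of singletons. This proves $\hat\rho\le\rho^*+t+2\varepsilon$.

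Finally, let $\rho:=\hat\rho+\eta$. Then $\rho-\varepsilon>\rho^*$, and under either additional assumption $\pi(\rho-\varepsilon)$ and $\pi(\rho)$ consist of singletons. Let $B_i\in\mathcal B(\rho)$ contain $A_i(\rho^{**})$. It then contains the connected set $A_i(\rho)$. For $x\in B_i$, (3) gives an index $j$ and a $y\in A_j(\rho-\varepsilon)$ within $\tau$ of $x$. The $\tau$-component of $x$ in $L_{\rho-\varepsilon}$ contains both $A_i(\rho^{**})$ and $A_j(\rho^{**})$. Hence $j=i$, which proves (4). ■

**Proof of Theorem 8** *Choice of parameters.* Since the $\psi_z$ are Lipschitz, there is a finite $\Gamma(\delta)$ with $\|TQ-TP\|_\infty\le\Gamma(\delta)\|Q-P\|$ for all $P,Q$. Let $\delta_n\to0$ so slowly that eventually $r_n<\varphi(\delta_n)/2$ and $\Gamma(\delta_n)r_n\le\delta_n$. Then let $t_n\to0$ so slowly that eventually $\varphi(t_n)>9\delta_n$, and put $\eta_n:=\delta_n\lceil t_n/\delta_n\rceil+2\delta_n$. We work on the almost sure event of Lemma 7, take $n$ large, and drop the index $n$ where convenient.

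*Verification of (3).* Let $\rho\le\min\{\rho^{**},1/\delta\}$ and $x\in M_\rho$, and pick $z\in\mathcal Z$ within $\delta/2$ of $x$. Visibility gives $e_P(z,2\delta,\rho-\delta)\ge\varphi(\delta)$, so $x\in L_\rho$. Conversely, $e_Q(z,2\delta,\rho-\delta)>\varphi(\delta)/2$ implies $e_P(z,2\delta,\rho-\delta)>0$. By (1), $B(z,2\delta)$ then meets $M_{\rho-\delta}$, so $B(z,\delta)\subset M_{\rho-\delta}^{+3\delta}$. Since (6) uses only (3), the last assertion of the theorem follows.

*Level and sets $B_i$.* If $k=N$, Theorem 6 eventually applies with any fixed small $t$. If $P$ is $\varphi$-separated, it applies with $t=t_n$. In both cases we obtain *i)* and (4).

As $\rho\searrow\rho^*$, the sets $A_i(\rho)$ increase to $A_i^*$. They converge in measure and, by total boundedness, in Hausdorff distance. Hence (4) gives the first two claims of *ii)*. Since the $B_i$ are disjoint,
$$\mu(B_i\cap A_j^*)\le\mu(A_j^*\setminus B_j)\to0,\qquad j\ne i. \tag{7}$$
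Moreover, $\mu(B_i\setminus A^*)\le\mu((A^*)^{+3\delta}\setminus A^*)\to\mu(\overline{A^*}\setminus A^*)$. Together with (7), this proves *iii)*.

*The cores are not too large.* Write $Tg:=T(g\mu)$. This operator is positive, fixes constants and is a contraction on $L_1(\mu)$. As $\delta\to0$ we have $Tg\to g$ uniformly for continuous $g$, and hence in $L_1(\mu)$ for all integrable $g$.

Let $x\in C_i\setminus M_{\rho^{**}}^{+2\delta}$ and $u:=u(x)$. Then $u$ is finite, and $u\ge\hat\rho+3\delta$ because $x\in L_{\hat\rho+\eta}$. The ball $B(x,2\delta)$ misses $M_u$, since $M_u\subset L_u$ if $u\le\rho^{**}$ and $M_u\subset M_{\rho^{**}}$ otherwise. So $P\le u\mu$ on this ball. By (1) we also have $P\le\rho^*\mu\le\hat\rho\mu$ outside $A^*$. As $TP(x)$ depends only on the restriction of $P$ to the ball,
$$\frac{u-\hat\rho}2\le TQ(x)-\hat\rho\le(u-\hat\rho)T\mathbf 1_{A^*}(x)+\delta\le(u-\hat\rho)\Big(T\mathbf 1_{A^*}(x)+\frac13\Big).$$
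Thus $T\mathbf 1_{A^*}(x)\ge1/6$. It follows that
$$\mu(C_i\setminus A^*)\le\mu\big(M_{\rho^{**}}^{+2\delta}\setminus M_{\rho^{**}}\big)+6\|T\mathbf 1_{A^*}-\mathbf 1_{A^*}\|_{L_1(\mu)}\to0 .$$
With (7), this completes *ii)*.

*The cores are not too small.* Suppose that $P$ is regular at all levels. Using rational levels, we see that $\mu$-almost every $x$ lies outside $M_\rho$ for all $\rho>h(x)$. Fix such an $x\in A_i^*$, and note that $h(x)>\rho^*$. For $\rho>h(x)$, the ball $B(x,2\delta)$ eventually misses $M_\rho^{+3\delta}$, so $u(x)\le\rho+2\delta$ by (3). Therefore
$$\limsup_n\frac{\hat\rho+u(x)}2\le\frac{\rho^*+h(x)}2<h(x).$$
On the other hand, $TQ\ge Th-\delta$, and $Th\to h$ in measure. Hence $\mu((A_i^*\cap B_i)\setminus C_i)\to0$, which together with *ii)* gives *iv)*. ■

## Appendix D. Proofs related to Gaussian noise

Here $T_m$ denotes the Chebyshev polynomial of degree $m$, and $n$ is large. The constants $c,C>0$ depend only on $d,\gamma,\kappa,K,\sigma$.

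**Proof of Theorem 9, upper bound** Since $M_{\rho^{**}}$ contains a ball of radius $1/K$, regularity gives $\rho^{**}\le K^d$. Put
$$m:=\Big\lfloor\frac{\log n}{10\log\log n}\Big\rfloor,\qquad\delta:=\sqrt d\,(d+\gamma\kappa+1)\frac{\log m}m,\qquad\varepsilon:=\delta^{\gamma\kappa}.$$
Then $\varepsilon$ has the order of the claimed rate. With $|\cdot|$ the Euclidean norm, define
$$\Phi(x):=T_m\Big(1+\frac{\delta^2-|x|^2}{2d}\Big)^2,\qquad x\in[-2,2]^d.$$
For $|x|\ge\delta$ we have $\Phi(x)\le1$. For $|x|\le\delta/2$, the inequality $T_m(1+s)\ge\frac12(1+\sqrt{2s})^m$ gives $\Phi(x)\ge\frac14e^{m\delta/\sqrt d}$. Hence $Z(x):=\int_X\Phi(x-y)\,dy\ge cm^{\gamma\kappa+1}$, and so $1/Z=o(\varepsilon)$ uniformly on $X$. Let $H(x):=Z(x)^{-1}\int\Phi(x-y)\,dP(y)$. By regularity and (1),
$$\begin{aligned}B(x,\delta)\subset M_\rho,\ 0\le\rho\le\rho^{**}&\ \Longrightarrow\ H(x)\ge\rho\big(1-2^d/Z(x)\big)\ge\rho-\varepsilon/4,\\ B(x,\delta)\cap M_{\rho-\varepsilon}=\emptyset&\ \Longrightarrow\ H(x)\le\rho-\varepsilon+1/Z(x)<\rho-3\varepsilon/4.\end{aligned} \tag{8}$$

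The polynomial $y\mapsto\Phi(x-y)$ has degree $4m$. Its coefficients are bounded by $C^m$, uniformly in $x$, because the $\ell_1$-norm of coefficients is submultiplicative and is at most $3^m$ for $T_m$. Let $\xi,\zeta$ be independent standard normal vectors. The Hermite polynomials $p_\alpha(y):=\mathbb E(y+\mathrm i\sigma\zeta)^\alpha$ satisfy, for $x\in X$ and multi-indices of degree at most $4m$,
$$\mathbb E\,p_\alpha(x+\sigma\xi)=x^\alpha,\qquad\mathbb E\,p_\alpha(x+\sigma\xi)^2\le\mathbb E(1+\sigma|\xi|+\sigma|\zeta|)^{8m}\le(Cm)^{4m}.$$
Define $\hat H$ by replacing each moment $\int y^\alpha dP$ in $H$ with the sample mean of $p_\alpha$. There are at most $(4m+1)^d$ moments, so
$$\mathbb E\|\hat H-H\|_\infty\le(Cm)^{2m}n^{-1/2}\le n^{-1/4}.$$
Thus $\|\hat H-H\|_\infty\le\varepsilon/4$ except with probability $4n^{-1/4}/\varepsilon=o(\varepsilon)$.

On this event, (8) and thickness show that $L_\rho:=\{\hat H\ge\rho-\varepsilon/2\}^{+K\delta^\gamma}$ satisfies (3) with $\tau:=2K\delta^\gamma$. Apply Theorem 6 with $k=2$, $\eta=2\varepsilon$ and $t:=(7K^2\delta^\gamma)^\kappa$, for which $\Delta(t)\ge7K\delta^\gamma>3\tau$. We get $0\le\hat\rho-\rho^*\le C\varepsilon$. Hence the estimator $\min\{\hat\rho,K^d\}$, read as $K^d$ if no split is found, has risk $O(\varepsilon)$. ■

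**Proof of Theorem 9, lower bound** We raise a narrow pass between the clusters, and cancel the effect on the low-order moments by oscillations hidden in a steep trench. Put
$$m:=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\quad\delta:=\frac{\gamma\kappa\log m}{26m},\quad\tau:=\delta^\gamma,\quad\varepsilon:=\tau^\kappa,\quad\Lambda:=m^{\gamma\kappa/2}.$$
Again $\varepsilon$ has the order of the claimed rate. For large $n$ we have $\varepsilon(1+\Lambda)\le1/8$ and $\delta\le\tau\le1/4$.

*Step 1: a bump with vanishing moments.* Let $p$ be a polynomial of degree at most $2m$ with $|p|\le1$ on $F:=\{3\delta\le|t|\le1/2\}$. Its even part is $q(t^2)$, where $\deg q\le m$ and $|q|\le1$ on $[9\delta^2,1/4]$. The extremal growth of $T_m$ outside $[-1,1]$ gives
$$|p(0)|=|q(0)|\le T_m\Big(\frac{1/4+9\delta^2}{1/4-9\delta^2}\Big)\le\Big(\frac{1+6\delta}{1-6\delta}\Big)^m\le e^{13m\delta}=\Lambda .$$
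By the Hahn–Banach and Riesz theorems there is a signed measure $\nu$ on $F$, of total variation at most $\Lambda$, with $\int p\,d\nu=p(0)$ whenever $\deg p\le2m$.

Let $b$ equal $1$ on $[-\delta,\delta]$, vanish outside $(-2\delta,2\delta)$, and be linear in between. Then $f:=b-b*\nu$ is supported in $[-1,1]$, equals $1$ on $[-\delta,\delta]$, and has vanishing moments of orders $0,\dots,2m$. Since $|b(t)-b(t')|\le\min\{1,|t-t'|/\delta\}\le|t-t'|^\gamma/\tau$, we also have
$$\varepsilon|f|\le\frac18,\qquad\varepsilon|f(t)-f(t')|\le\frac{|t-t'|^\gamma}{8\tau}. \tag{9}$$

*Step 2: two distributions.* For $j\in\{0,1\}$ and $s:=|x_1|$, let
$$g_j(x):=\begin{cases}1+s^\kappa,&s\ge\tau\quad\text{(outer region)},\\ 1+j\varepsilon f(x_2),&s<\tau,\ |x_2|\le\delta\quad\text{(pass)},\\ \frac12+\frac s{4\tau}+j\varepsilon f(x_2),&s<\tau,\ |x_2|>\delta\quad\text{(trench)}.\end{cases}$$
The values lie in $[3/8,7/8]$ in the trench, equal $1+j\varepsilon$ on the pass, and are at least $1+\varepsilon$ in the outer region. So $g_j$ is upper semicontinuous and nondecreasing in $s$. As $\int f=0$, both functions have the same integral $Z_0\in[1,2^{d+1}]$. Let $P_j$ have density $g_j/Z_0$.

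We check thickness of the closed sets $E_\lambda:=\{g_j\ge\lambda\}$ for $\lambda\le1+2^{-\kappa}$. Let $r\le12^{-1/\gamma}$ and $x\in E_\lambda$. By symmetry we may assume $x_1\ge0$.

- If $x$ is in the outer region, then $E_\lambda$ contains the slab $\{y_1\ge\min(x_1,1/2)\}$. This slab contains an $r$-ball with center within $r$ of $x$.
- If $x$ is in the pass, then $E_\lambda$ contains the pass and the outer region. For $r\le\delta$, the closure of the pass contains an $r$-ball with center within $r$ of $x$. For $r>\delta$, the outer region contains one with center within $\tau+r\le2r^\gamma$.
- If $x$ is in the trench, consider any $y$ in the $r$-ball around $x+(r+r^\gamma)e_1$. If $y$ is in the trench, (9) gives $g_j(y)-g_j(x)\ge r^\gamma/(4\tau)-r^\gamma/(8\tau)>0$. Otherwise $g_j(y)\ge1>g_j(x)$. So this ball lies in $E_\lambda$.

Thus thickness holds with $c=2$. In particular, $E_\lambda$ is the closure of its interior, so $M_{\lambda/Z_0}=E_\lambda$ and $P_j$ is regular at this level.

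For $\lambda\le1+j\varepsilon$, every point of $E_\lambda$ is joined to the outer region by a segment parallel to $e_1$, and the pass joins the two outer slabs. Hence $E_\lambda$ is connected. For $\lambda=1+j\varepsilon+t\le1+2^{-\kappa}$ with $t>0$, the set $E_\lambda$ consists of two slabs at distance at least $2t^{1/\kappa}$. Consequently $P_j\in\mathcal P(\gamma,\kappa,K)$ for large $n$, and $\rho^*(P_j)=(1+j\varepsilon)/Z_0$.

*Step 3: indistinguishability.* Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. The orthogonality relations of the Hermite polynomials and the Cauchy–Schwarz inequality give $\|\phi_\sigma^{(l)}\|_1\le\sigma^{-l}\sqrt{l!}$. By Taylor's formula with integral remainder and the vanishing moments,
$$\varepsilon\|f*\phi_\sigma\|_1\le\varepsilon\|f\|_1\frac{\|\phi_\sigma^{(2m)}\|_1}{(2m)!}\le\frac{\sigma^{-2m}}{\sqrt{(2m)!}}=n^{-2+o(1)}.$$
Now $g_1-g_0$ is the product of $\varepsilon f(x_2)$ with indicator functions of bounded intervals in the other coordinates. The laws of one noisy observation therefore differ by at most $n^{-2+o(1)}$ in total variation, and those of $n$ observations by $o(1)$. Le Cam's two-point bound shows that every estimator has risk at least $c\varepsilon$ under $P_0$ or $P_1$. ■

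## Appendix E. Proofs related to the impossibility results

Each part assumes a consistent estimator and builds a counterexample in stages. Diagonal constructions of this kind are classical, see Adams and Nobel (1998) and Devroye and Lugosi (2002).

**Proof of Theorem 10** *i).* In $[0,1]^2$ let
$$S:=[0,\tfrac18]\times[0,1],\quad W:=[\tfrac14,1]\times[0,1],\quad I:=[\tfrac12,\tfrac34),\quad F:=I\times(\tfrac14,\tfrac34).$$
For $v:I\to[0,1/2]$, let $P_v$ have density $1/2$ outside $S\cup W$, $1$ on $W\setminus F$, and $1/2+v(x_1)$ on $F$. On $S$ the density is the constant, at least $1$, that makes the total mass one. For $j\ge3$ let
$$G_j:=I\cap\bigcup_i\,[i2^{-j},\,i2^{-j}+4^{-j}).$$
This set occupies the fraction $2^{-j}$ of $I$. A *$j$-cell* is a half-open dyadic interval of length $4^{-j}$.

*Construction.* Put $p_k:=2^{-k-2}$, and start with $j_0=2$, $n_0=0$, $t_1=1/2$, $Z_0=I$ and $v_0=0$. At stage $k$ we are given numbers $j_{k-1},t_k$ and a random pair $(v_{k-1},Z_{k-1})$ that takes finitely many values. Define
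$$w_k:=\begin{cases}v_{k-1}&\text{outside }Z_{k-1},\\ t_k&\text{on }Z_{k-1}\cap\bigcup_{j>j_{k-1}}G_j,\\ p_kt_k&\text{on the rest of }Z_{k-1}.\end{cases}$$
Then $w_k\ge p_kt_k$. So the level sets of $P_{w_k}$ equal $[0,1]^2$ up to $\rho^*=1/2$, and equal $S\cup W$ from there up to $\rho^{**}=1/2+p_kt_k$. Thus $P_{w_k}\in\mathcal T_2(1/2)$, and $A^*=S\cup W$ is closed. By consistency there is an $n_k>n_{k-1}$ such that $\mathbb E\,\mu(F\setminus B)\le1/k$ at sample size $n_k$, for each possible $w_k$. Choose $j_k>j_{k-1}$ and $t_{k+1}\in(0,t_k)$ with
$$n_k^24^{-j_k}+n_k2^{-j_k}+n_kt_{k+1}\le1/k. \tag{10}$$
To obtain $Z_k$, remove from $Z_{k-1}$ the sets $G_j$ with $j_{k-1}<j\le j_k$, and then remove each remaining $j_k$-cell independently with probability $p_k$. Put $v_k:=v_{k-1}+t_k\mathbf 1_{Z_{k-1}\setminus Z_k}$.

Finally, let $v:=\lim v_k$ and $Z:=\bigcap Z_k$. Since $\sum_{j\ge3}2^{-j}=\sum_kp_k=1/4$, the expected length of $Z$ is at least $1/8$.

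*Every $P_v$ lies in the class.* For $t\in(t_{k+1},t_k]$, the set $M_{1/2+t}$ is the closure of $(S\cup W)\setminus(Z_k\times(\frac14,\frac34))$. It is a finite union of squares of side $4^{-j_k}$ and has two components. The other level sets are $[0,1]^2$, $S$ or empty. So $\rho^*=1/2$, we may take $\rho^{**}=1$, and $P_v$ is regular at all levels. All level sets have boundaries of measure zero, which gives the normality required in Steinwart (2011).

For thickness, let $2r\le4^{-3}$ and $x\in M_{1/2+t}$. If $2r\le4^{-j_k}$ or $x\notin F$, then $x$ lies in a square of side at least $2r$ contained in the level set. Otherwise, let $j$ be the largest integer with $4^{-j}\ge2r$, so that $3\le j<j_k$. The level set contains $G_j\times[0,1]$, and hence an $r$-ball with center within $2^{-j}\le3\sqrt r$ of $x$. So all distributions used here are thick of order $1/2$ with common constants.

*The estimator fails.* An observation from $P_v$ can be generated as follows. Draw $U$ uniformly from $[0,1]^2$. If $U\notin S$, keep it with probability equal to the density at $U$. In all other cases, output an independent uniform point of $S$.

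Consider $n_k$ such draws. Replacing $v$ by $v_k$ changes their law by at most $n_kt_{k+1}$ in total variation. Except with probability $n_k^24^{-j_k}+n_k2^{-j_k}$, the first coordinates of the points $U$ lie in distinct $j_k$-cells and avoid $\bigcup_{j>j_k}G_j$. Given such points and the first $k-1$ stages, the values of $v_k$ at those coordinates that lie in $I$ are independent, and their means are the values of $w_k$.

By (10), the laws of the sample under $P_v$ and under $P_{w_k}$, both averaged over the construction, therefore differ by at most $1/k$. Hence $\mathbb E\,\mu(F\setminus B)\le2/k$ under the former. For $P_v$, the set $A^*$ meets $Z\times(\frac14,\frac34)\subset F$ in a null set. So, averaged over $v$,
$$\mathbb E\,\mu(B\vartriangle A^*)\ge\frac1{16}-\frac2k$$
at sample size $n_k$. If $B$ were consistent for every $P_v$, this average would tend to zero by dominated convergence.

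*ii).* Let $P$ have density proportional to $2-\mathbf 1_{(1/4,3/8)}$ on $[0,1]$, so that $\rho^*(P)=8/15$. For $k\ge0$, let $J_k:=(\frac23,\frac23+2^{-k-4})$, and let $P_k$ be $P$ conditioned on the complement of $J_k$. Then $\rho^*(P_k)=0$, and all these distributions lie in $\mathcal T_1(1)$.

Given $1=q_1\ge q_2\ge\dots>0$, let $q:=1$ outside $J_0$ and $q:=q_k$ on $J_{k-1}\setminus J_k$. For $P'\in\{P,P_1,P_2,\dots\}$, consider the following chain started from $P'$. At $x$ it stays put with probability $1-q(x)$, and otherwise it jumps to an independent point with law $qP'/\int q\,dP'$. This chain is reversible with respect to $P'$, aperiodic and Harris recurrent. Every stationary aperiodic Harris recurrent chain is $\beta$-mixing, see Bradley (2005, Section 3).

The chain for $P_k$ depends only on $q_1,\dots,q_k$. So we can recursively choose $n_k\ge k$ such that, for this chain, the estimate at time $n_k$ exceeds $1/4$ with probability at most $1/k$, and then choose $q_{k+1}\le\min\{q_k,1/(kn_k)\}$. The chains for $P$ and $P_k$ can be coupled to agree until the former visits $J_k$. Since $\int q\,dP\ge1/2$, such a visit occurs by time $n_k$ with probability at most $P(J_k)+2/k$. Hence, for the chain with marginal $P$, the estimate at time $n_k$ is at most $1/4$ with probability tending to one. This contradicts $\rho^*(P)=8/15$.

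*iii).* Let $I_j$ be open intervals whose lengths $l_j\le1/10$ decrease to zero, centered at $1/3$ for odd $j$ and at $2/3$ for even $j$. For $1\le k\le\infty$, let $P_k$ have density proportional to
$$2-\sum_{j\le k}2^{-\lceil j/2\rceil}\mathbf 1_{I_j}.$$
Every nonempty level set consists of at most three intervals of length at least $1/4$, and all $P_k$ are regular and thick of order one. For odd $k$, the valley at $1/3$ is strictly deeper than the one at $2/3$, so $N=2$. For $k=\infty$ the two depths agree, so $N=3$.

For odd $k$, recursively choose $n_k\ge k$ such that the estimator returns $2$ with $P_k^{n_k}$-probability at least $1-1/k$, and then choose $l_{k+1}\le\min\{l_k,1/(kn_k)\}$. The total variation distance between $P_k^{n_k}$ and $P_\infty^{n_k}$ is $O(n_kl_{k+1})=O(1/k)$. Along these sample sizes the estimator thus returns $2$ under $P_\infty$ with probability tending to one, a contradiction. ■
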